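\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Id}{Id}

\title{Conditioning Diffusions Without Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

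\begin{document}
\maketitle

\begin{abstract}
A diffusion can be conditioned on a singular observation by regressing on a Bismut--Elworthy--Li (BEL) weight, an It\^o integral computed from the Jacobian of the flow. The standard weight needs an invertible volatility. We determine how far the method reaches without one. At every regular point, a new Lie bracket condition decides between two regimes. Either there are BEL weights whose variance is polynomial in the inverse of the remaining time $\tau$, or at nearby points every BEL weight has variance at least $e^{\gamma/\tau}$. This solves, at regular points, a control problem of Arnaudon and Thalmaier. A generic diffusion in $\R^n$ with $m<n$ noises satisfies the condition if and only if $m=n-1$ and $n$ is even. We then remove the obstruction. By letting the weight see a noisy preview of the Brownian path, we obtain an exact Tweedie formula and an exact conditioning loss for every diffusion satisfying a uniform H\"ormander condition. The target uses only first derivatives of the flow and has the optimal variance order $1/\tau$. For step-two diffusions, including Picard's counterexample on the Heisenberg group, a feedback rotation of the noise achieves the same order with an explicit adapted weight.
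\end{abstract}

\section{Introduction}

Conditioned diffusions are needed whenever a stochastic model has to be matched to an outcome, be it a molecular transition, an observed shape, or a prescribed feature of a generated sample. In many of these models the noise has fewer components than the state.

\textbf{Reference System.} We consider the Stratonovich equation
\begin{equation}\label{eq:sde}
\dd X_t=V_0(X_t)\,\dd t+\sum_{j=1}^m V_j(X_t)\circ\dd B^j_t
\end{equation}
in $\R^n$, with volatility $\sigma=(V_1,\dots,V_m)$ and Jacobian $J_t=\nabla_{X_0}X_t$. The aim is to sample $X$ given an observation $Y=G(X_T)$, where $G$ may be discontinuous or involve independent noise.

\textbf{Conditioning by Regression.} Pidstrigach, Baker, Domingo-Enrich, Deligiannidis and N\"usken \cite{source} showed that, for invertible $\sigma$, the drift which performs the conditioning is a conditional expectation of a BEL weight \cite{bismut,el}. It can therefore be learned by least squares from unconditioned paths. The weight is an It\^o integral $\int k\cdot\dd B$. Here $k$ is an adapted shift of the noise which has the same effect on $X_\tau$ as a perturbation $v$ of the initial point:
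\begin{equation}\label{eq:control}
\Phi k:=\int_0^\tau J_t^{-1}\sigma(X_t)\,k_t\,\dd t=v\qquad\text{almost surely.}
\end{equation}
The weights of \cite{source} are the solutions $k_t=\sigma(X_t)^{-1}J_t\alpha_t'v$ with $\alpha_\tau-\alpha_0=\Id$.

\textbf{Degenerate Noise.} Under H\"ormander's condition, \eqref{eq:control} has solutions that depend on the future. These lead to Skorokhod integrals and second derivatives of the flow. Arnaudon and Thalmaier \cite[Problem 5.3]{at} asked for adapted solutions. Such solutions exist for kinetic equations \cite{zhang,gw}, but an example of Picard shows that they need not exist on the Heisenberg group \cite[Example 6.2]{at}. To our knowledge, no criterion separating these cases was known.

\textbf{A Backward It\^o Formula.} For a vector field $W$, write $\widehat W_t=J_t^{-1}W(X_t)$. Then
\begin{equation}\label{eq:backward}
\int_0^\delta\widehat{\cA W}_t\,\dd t=\widehat W_\delta-\widehat W_0-\lim\sum_{l,j}\widehat{[V_j,W]}_{t_l}\,(B^j_{t_l}-B^j_{t_{l-1}}),
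\qquad
\cA W:=[V_0,W]-\frac12\sum_{j=1}^m[V_j,[V_j,W]],
\end{equation}
as the mesh of the partition tends to zero. The coefficient $B^j_{t_l}-B^j_{t_{l-1}}$ is known at time $t_l$. So an adapted controller who can push along $W$ and along \emph{all} the $[V_j,W]$ can also push along $\cA W$. We prove that this rule generates every direction available to such a controller.

\textbf{Outline and Contributions.}
\begin{itemize}
\item Theorem \ref{thm:dichotomy} turns \eqref{eq:backward} into a necessary and sufficient condition for the BEL method. When the condition fails, the variance is at least exponentially large.
\item Theorem \ref{thm:preview} constructs an exact first-order regression target of optimal variance order under a uniform H\"ormander condition of any step. Corollary \ref{cor:loss} shows that the associated loss learns the conditioned diffusion.
\item Theorem \ref{thm:rotation} gives an explicit adapted target in step two.
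\item Section \ref{sec:examples} evaluates the condition for kinetic models, shape processes and generic equations.
\end{itemize}
The longer proofs are in Appendix \ref{app:proofs}, and earlier work is discussed in Appendix \ref{app:related}.

\section{Theoretical Background and Main Results}

Throughout, $V_0,\dots,V_m$ and $(\nabla V_j)V_j$, $1\le j\le m$, are smooth with bounded derivatives of all positive orders. Thus $X$, $J$ and $J^{-1}$ have moments of all orders. We write $P_t$ for the semigroup, $J_{t|s}=J_tJ_s^{-1}$ and $[V,W]=(\nabla W)V-(\nabla V)W$. Vector fields also act as directional derivatives. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a control, $\|k\|_p$ is the $L^p$ norm of $|k|_{L^2}=(\int|k_t|^2\dd t)^{1/2}$. Constants $C,\gamma>0$ may change from line to line.

A \emph{score process} is a jointly measurable family $(\cS_s)_{s<T}$ in $\R^m$ such that
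\begin{equation}\label{eq:score}
\sigma(x)^\top\nabla P_{T-s}\varphi(x)=\E[\varphi(X_T)\,\cS_s\mid X_s=x],\qquad x\in\R^n,\ \varphi\in C_c^\infty,
\end{equation}
where $\cS_s$ is a function of $X_s$, the increments of $B$ after $s$, and possibly independent auxiliary noise. Only the derivatives along $V_1,\dots,V_m$ appear, because only these enter Doob's $h$-transform.

A \emph{BEL control} for $(x,v,\tau)$ is a progressively measurable solution $k$ of \eqref{eq:control} with $X_0=x$. The filtration may be any one in which $B$ is a Brownian motion. The Malliavin derivative of $X_\tau$ is $D_tX_\tau=J_\tau\widehat\sigma_t$. So if $\|k\|_p<\infty$ for some $p>1$, integration by parts \cite{nualart} gives
\[
v\cdot\nabla P_\tau\varphi(x)=\E\Big[\varphi(X_\tau)\int_0^\tau k_t\cdot\dd B_t\Big].
\]
The weight has variance $\|k\|_2^2$. A score process of BEL type thus requires BEL controls for $v=V_1(x),\dots,V_m(x)$.

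\subsection{The Reach of the BEL Method}

Starting from $E_0=\spn(V_1,\dots,V_m)$, define families of subspaces of $\R^n$ by
\begin{equation}\label{eq:flag}
\begin{aligned}
F_l(x)&=\{W(x): W\text{ a local section of }E_l,\ [V_j,W](x)\in E_l(x)\text{ for }j=1,\dots,m\},\\
E_{l+1}(x)&=E_l(x)+\{\cA W(x): W\text{ a local section of }F_l\}.
\end{aligned}
\end{equation}
Modulo $E_l$, the maps $W\mapsto[V_j,W]$ on sections of $E_l$ and $W\mapsto\cA W$ on sections of $F_l$ are linear over smooth functions. Each step is therefore a matrix computation in a frame.

A point is \emph{regular} if $E_0,F_0,E_1,F_1,\dots$ successively have constant rank near it. The sequence is then stationary from $l=n$ on, and we set $E=E_n$ and $F=F_n$. The rank of a smooth matrix is locally constant on an open dense set, so the regular points are open and dense.

\begin{theorem}\label{thm:dichotomy}
Let $x_*$ be regular and $p\in(1,\infty)$. Let $U$ be any sufficiently small ball centred at $x_*$, $U'$ the concentric ball of half the radius, and $\zeta$ the exit time from $U$.
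\begin{enumerate}
\item[(a)] Suppose $F(x_*)=E(x_*)$. For all $x\in U'$, $v\in E(x)$ and $\tau\le1$ there is a BEL control for $(x,v,\tau)$ which vanishes after $\zeta$ and satisfies
\[
\|k\|_p\le C_p\,\tau^{-q}|v|.
\]
Neither $k$ nor $q$ depends on $p$. This applies in particular to $v=V_1(x),\dots,V_m(x)$.
\item[(b)] Suppose $F(x_*)\neq E(x_*)$. There are $i\in\{1,\dots,m\}$, $\gamma>0$ and a nonempty open set $O\subset U'$ such that, for all $x\in O$ and all small $\tau$, every BEL control for $(x,V_i(x),\tau)$ satisfies
\[
\|k\|_p\ge e^{\gamma/\tau}.
\]
\item[(c)] If $x\in U'$ and $v\notin E(x)$, the same lower bound holds for $(x,v,\tau)$ when $\tau$ is small. Moreover, for no $\tau>0$ is there a BEL control with $\|k\|_p<\infty$ that vanishes after $\zeta$.
\end{enumerate}
\end{theorem}

\begin{remark}[The control problem]
The derivative formula \cite[Theorem 5.5]{at} requires a BEL control with $\|k\|_p<\infty$ for some $p>1$ that vanishes after the exit from a given neighbourhood of $x$. By (a) and (c), at a regular point such controls exist for all directions, horizons and neighbourhoods if and only if $E(x)=\R^n$.
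\end{remark}

\begin{proof}[Proof sketch]
Full details are in Appendices \ref{app:a} and \ref{app:bc}. Discretising \eqref{eq:backward} produces controls with error $\eps$ and cost $\eps^{-q}$. Applying them to their own errors on shrinking intervals gives (a). For (c), the residual $J_t(v-\int_0^t\widehat\sigma k)$, taken modulo $E$, solves a linear backward SDE in which $k$ does not appear. It can only reach zero with the help of paths that leave $U$, and these are exponentially rare. Differentiating this constraint along the flow gives (b).
\end{proof}

\subsection{A Score Process under H\"ormander's Condition}

For words $I$ in the letters $0,\dots,m$ whose last letter is nonzero, define $V_{jI}=[V_j,V_I]$. Let $\|I\|$ be the length of $I$ plus its number of zeros, and let $\cI=\{I:\|I\|\le r\}$. We use a version of the UFG condition \cite{ks,kusuoka}.

\medskip\noindent
$(\mathrm H_r)$ \emph{There are smooth bounded matrix functions $\sC_0,\dots,\sC_m$, with $V_j\sC_j$ bounded for $j\ge1$, such that
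\[
[V_j,V_I]=\sum_{K\in\cI}(\sC_j)_{IK}V_K\quad\text{for }I\in\cI,
\qquad (\sC_j)_{IK}=1_{\{K=jI\}}\quad\text{whenever }jI\in\cI .
\]}

For $C_b^\infty$ coefficients, the uniform parabolic H\"ormander condition $\sum_{I\in\cI}V_IV_I^\top\ge\gamma\Id$ implies $(\mathrm H_r)$. Condition $(\mathrm H_r)$ also allows diffusions that have no density.

Fix $c\in(0,1)$ and split the noise into two independent Brownian motions,
\begin{equation}\label{eq:split}
B=\sqrt{1-c^2}\,B'+c\,B''.
\end{equation}
We compute the control from the \emph{preview} $B'$ and apply it to $B''$. Put $t_l=T-2^{-l}c^2T$ for $l\ge0$. On $[t_l,t_{l+1}]$, let $X'$ solve \eqref{eq:sde} driven by $B'$ and started from $X_{t_l}$, with Jacobian $J'$. Define operators $L^2([t_l,t_{l+1}];\R^m)\to\R^n$ by
\[
\Phi_lk=\int_{t_l}^{t_{l+1}}J_{t|t_l}^{-1}\sigma(X_t)k_t\,\dd t,\qquad
\Phi'_lk=\int_{t_l}^{t_{l+1}}(J'_{t|t_l})^{-1}\sigma(X'_t)k_t\,\dd t .
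\]
Given $s<T$ and $i\in\{1,\dots,m\}$, let $l(s)$ be the first index with $t_{l(s)}\ge s$. Starting from $w_{l(s)}=J_{t_{l(s)}|s}V_i(X_s)$, set
\begin{equation}\label{eq:preview}
k^l=(\Phi_l')^\dagger w_l,\qquad
w_{l+1}=J_{t_{l+1}|t_l}\,(w_l-\Phi_lk^l),\qquad
\cS^i_s=\frac1c\sum_{l\ge l(s)}\int_{t_l}^{t_{l+1}}k^l_t\cdot\dd B''_t ,
\end{equation}
where $\dagger$ denotes the pseudo-inverse. Each $k^l$ is independent of the increments against which it is integrated.

\begin{theorem}\label{thm:preview}
Assume $(\mathrm H_r)$ for some $r$, and let $p\in[2,\infty)$. For every sufficiently small $c>0$, the series in \eqref{eq:preview} converges geometrically in $L^p$ and defines a score process with
\begin{equation}\label{eq:variance}
\sup_x\E\big[|\cS_s|^p\mid X_s=x\big]^{1/p}\le C\,(T-s)^{-1/2},\qquad 0\le s<T.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:preview}. The parameter $c$ is fixed and introduces no bias.

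\begin{remark}[Optimality]
Suppose $\sigma(x)\ne0$. In \eqref{eq:score}, take $\varphi$ with $\varphi(x)=0$ and $\sigma(x)^\top\nabla\varphi(x)\neq0$. Then $\E[\varphi(X_T)^2\mid X_s=x]=O(T-s)$. By Cauchy--Schwarz, every score process has $\E[|\cS_s|^2\mid X_s=x]\ge\gamma/(T-s)$ for $s$ near $T$.
\end{remark}

\begin{remark}[Computation]
Formula \eqref{eq:preview} involves no brackets and no second variation. Each block needs one extra path and one linear least-squares solve. The Malliavin matrix of the preview path is thus pseudo-inverted, but never differentiated. One backward sweep gives the partial sums over $l<L$ for all $s$ at once. They equal $\sigma(X_s)^\top J_{t_{l(s)}|s}^\top\Sigma_{l(s)}$, where $\Sigma_L=0$ and
\[
\Sigma_l=\frac1c\int_{t_l}^{t_{l+1}}\big((\Phi'_l)^\dagger\big)_t^\top\dd B''_t+\big(\Id-\Phi_l(\Phi'_l)^\dagger\big)^\top J_{t_{l+1}|t_l}^\top\Sigma_{l+1}.
\]
\end{remark}

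\subsection{Amortised Conditioning}

Let $X_0=x_0$, and let $Y$ take values in a Polish space.

\begin{corollary}[Degenerate Tweedie formula]\label{cor:loss}
Let $\cS$ be a score process satisfying \eqref{eq:variance} with $p=2$, for instance \eqref{eq:preview}. The loss
\[
\mathcal L(u)=\E\int_0^T(T-s)\,|u_s(X_s;Y)-\cS_s|^2\,\dd s
\]
has a finite minimum. Its minimiser is unique up to null sets and equals $u_s^*(x;y)=\E[\cS_s\mid X_s=x,Y=y]$. For $\mathrm{Law}(Y)$-almost every $y$, the law of $X$ given $Y=y$ is the law of a weak solution on $[0,T]$ of
\begin{equation}\label{eq:controlled}
\dd X_t=\big(V_0(X_t)+\sigma(X_t)u^*_t(X_t;y)\big)\dd t+\sigma(X_t)\circ\dd\widetilde B_t,\qquad X_0=x_0 .
\end{equation}
This solution is unique in law among those with $\int_0^t|u_s^*|^2\dd s<\infty$ almost surely for all $t<T$.
\end{corollary}

\begin{proof}
We have $\mathcal L(0)<\infty$, and conditional expectation is the $L^2$ projection. This gives the statements about the minimiser. Moreover $\int_0^T\|\cS_s\|_2\,\dd s<\infty$, and by Jensen's inequality the same holds for $u^*$.

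For $\varphi\in C_c^\infty$, It\^o's formula gives $\varphi(X_T)=P_T\varphi(x_0)+\int_0^T(\sigma^\top\nabla P_{T-s}\varphi)(X_s)\cdot\dd B_s$. Let $t'<t\le T$ and let $Z$ be bounded and $\cF^B_{t'}$-measurable. By \eqref{eq:score},
\[
\E\Big[Z\,\varphi(X_T)\Big(B_t-B_{t'}-\int_{t'}^t\cS_s\,\dd s\Big)\Big]=0 .
\]
The left-hand side is the integral of $\varphi$ against a finite vector measure, so the identity holds for all bounded measurable $\varphi$. Averaging over the observation noise, it also holds with $f(Y)$ in place of $\varphi(X_T)$, for bounded measurable $f$. Given $X_s$, the pair $(\cS_s,Y)$ is independent of $\cF^B_s$, so we may replace $\cS_s$ by $u_s^*(X_s;Y)$.

Thus $\widetilde B=B-\int_0^\cdot u^*_s\dd s$ is a continuous martingale for the filtration generated by $B$ and $Y$. By L\'evy's theorem it is a Brownian motion in that filtration, and hence independent of $Y$. Disintegrating over $Y$ gives a solution of \eqref{eq:controlled} in the stated class.

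For uniqueness, stop a solution when $\int|u^*|^2$ reaches $N$. Girsanov's theorem and pathwise uniqueness for \eqref{eq:sde} determine the law of the stopped process. Now let $N\to\infty$.
\end{proof}

\section{On the Choice of Perturbation}

Wiener measure is also invariant under adapted rotations of the noise, and these contribute nothing to the weight. In step two they can replace the preview.

Assume $(\mathrm H_2)$. Write $a\in\R^{\cI}$ as $a=(h,z)$, where $h_i$ is the coefficient of $V_i$ and $z_{ji}$ that of $[V_j,V_i]$. Put $\sC_*=\sC_0+\frac12\sum_{j\ge1}(V_j\sC_j-\sC_j^2)$. On $[s,T)$ consider the linear It\^o equation
\begin{equation}\label{eq:feedback}
\dd a_t=-\sC_*(X_t)^\top a_t\,\dd t-\sum_{j=1}^m\sC_j(X_t)^\top a_t\,\dd B^j_t
-\frac1{T-t}\begin{pmatrix}\kappa^2h_t\,\dd t+\kappa\,(z_t-z_t^\top)\,\dd B_t\\ \kappa\, z_t\,\dd t\end{pmatrix},
\qquad a_s=(e_i,0).
\end{equation}

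\begin{theorem}\label{thm:rotation}
Assume $(\mathrm H_2)$. For all sufficiently large $\kappa$,
\[
\cS^i_s=\kappa^2\int_s^T\frac{h_t}{T-t}\cdot\dd B_t
\]
is a score process, and $\E[|\cS^i_s|^2\mid X_s=x]\le\kappa^4/(T-s)$.
\end{theorem}

The proof is in Appendix \ref{app:rotation}. In Picard's example, $V_0=0$, $V_1=\partial_1$ and $V_2=\partial_2+x_1\partial_3$. Here $F=0\ne E$, so the BEL method fails. Theorem \ref{thm:rotation} applies, however. With $\eta=z_{12}-z_{21}$, equation \eqref{eq:feedback} gives
\[
\dd h=-\frac{\kappa^2h}{T-t}\dd t+\frac{\kappa\eta}{T-t}\binom{-\dd B^2}{\dd B^1},\qquad
\dd\eta=-\frac{\kappa\eta}{T-t}\dd t+h_1\dd B^2-h_2\dd B^1 .
\]

\section{Examples}\label{sec:examples}

\subsection{Kinetic Models}

For $\dd q=p\,\dd t$ and $\dd p=f(q,p)\dd t+\Sigma(q,p)\circ\dd B$ with $\Sigma$ invertible, we have $F_0=E_0=\spn(\partial_{p_i})$ and $E_1=\R^n$. So the BEL method works, in agreement with \cite{zhang,gw}.

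Now take an active Brownian particle, with $V_0=\cos\phi\,\partial_1+\sin\phi\,\partial_2$ and $V_1=\partial_\phi$. Then $E_1=\spn(V_1,[V_0,V_1])$ and $[V_1,[V_0,V_1]]=V_0\notin E_1$. Hence $F=\spn(V_1)\neq E=E_1$. The BEL method fails although the noise is additive, and with $m=1$ there is nothing to rotate. Theorem \ref{thm:preview} applies.

\subsection{Shape Processes}

The shape model used in \cite{source} moves $N$ landmarks $x^i\in\R^2$ along the fields $V_{j,a}(x)=(g_j(x^i)e_a)_{i\le N}$, where $j\le M$ and $a\in\{1,2\}$. Here $g_j(z)=e^{-|z-y^j|^2/\beta}$, with distinct centres $y^j$.

\begin{proposition}
If $N\ge2M$, then almost every configuration is regular with $F=0\neq E$, whatever the drift.
\end{proposition}

\begin{proof}
For fixed $a$, the $2M$ functions $g_j$ and $g_1\partial_ag_j$ are linearly independent. Indeed, after multiplication by $e^{|z|^2/\beta}$, a relation equates a sum of real exponentials with a function of Gaussian decay. Both sides then vanish, and so do all coefficients. By analyticity, the functions remain independent when restricted to almost every set of $N$ points.

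Let $W=\sum w_{j,b}V_{j,b}$ with constant coefficients. For $b\ne a$, the $b$-th component of $[V_{1,a},W]$ at landmark $i$ is $\sum_jw_{j,b}\,(g_1\partial_ag_j)(x^i)$. So $[V_{1,a},W]\in E_0$ for $a=1,2$ forces $W=0$. Thus $F_0=0$ and $E=E_0$.
\end{proof}

\subsection{Generic Equations}

\begin{proposition}
Let $1\le m<n$ and $x\in\R^n$. For an open dense set of $2$-jets of $(V_0,\dots,V_m)$ at $x$, the point $x$ is regular, and $F(x)=E(x)$ if and only if $m=n-1$ and $n$ is even.
\end{proposition}

\begin{proof}
Generically $V_1,\dots,V_m$ are independent. Then $F_0$ is the common kernel of the $n-m$ skew-symmetric $m\times m$ matrices formed by the components of $[V_j,V_i]$ modulo $E_0$. At $x$, these matrices can be prescribed freely.

If $m$ is even, or if $m\ge3$ and $n-m\ge2$, the common kernel is generically trivial. Then $F=0\neq E$.

If $m$ is odd and $n=m+1$, then $F_0$ is generically spanned by one field $W$, which does not depend on $V_0$. For generic $\nabla V_0(x)$ we have $\cA W(x)\notin E_0(x)$, so $F=E=\R^n$.

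The remaining case is $m=1$, $n\ge3$. Generically $V_1$, $[V_0,V_1]$ and $[V_1,[V_0,V_1]]$ are independent. Then $F$ has rank one and $E$ has rank two.
\end{proof}

\subsection{A Polynomial Gap}

Even when BEL weights exist, the new targets can have smaller variance order. Let $\dd X^i=\dd B^i$ for $i\le3$, and $\dd X^4=X^1\dd B^2+X^3\dd t$. Then $E=\R^4$ and $(\mathrm H_2)$ holds.

Let $k$ be a BEL control for $v=V_1=e_1$ with $\|k\|_2<\infty$, and put $\xi_t=J_t(v-\int_0^t\widehat\sigma k)$. The process $\xi^4-X^1\xi^2+(\tau-t)\xi^3$ vanishes at times $0$ and $\tau$. Its differential is $\xi^1\dd B^2-\xi^2\dd B^1-(\tau-t)k^3\dd t$. Hence $\E\int_0^\tau(\xi^1)^2\dd t\le\tau^3\|k^3\|_2^2/3$. Since $1=2\int_0^\tau\xi^1k^1\dd t$, Cauchy--Schwarz yields
\[
\|k\|_2^2\ge\sqrt3\,\tau^{-3/2}.
\]
Theorems \ref{thm:preview} and \ref{thm:rotation} both give variance $O(\tau^{-1})$.

\section{Conclusion}

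At regular points, the BEL method has polynomial variance exactly when $F=E$, and most degenerate diffusions violate this condition. A noisy preview of the driving path restores an exact first-order conditioning loss under a uniform H\"ormander condition, with the same variance order as in the elliptic case. Theorem \ref{thm:dichotomy} makes no claim at non-regular points. We have not tracked how the constants depend on the dimension, and we have not tested the new losses numerically.

\begin{thebibliography}{99}\small
\bibitem{at} M. Arnaudon and A. Thalmaier. The differentiation of hypoelliptic diffusion semigroups. \emph{Illinois J. Math.} 54, 2010. arXiv:1004.2174.
\bibitem{ab} U. Ayd{\i}n and T. Ba\c{s}ar. Conditioning degenerate diffusion models. arXiv:2609.04090, 2026.
\bibitem{baudoin} F. Baudoin. Stochastic analysis on sub-Riemannian manifolds with transverse symmetries. arXiv:1402.4490, 2014.
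\bibitem{bg} F. Baudoin and N. Garofalo. Curvature-dimension inequalities and Ricci lower bounds for sub-Riemannian manifolds with transverse symmetries. \emph{J. Eur. Math. Soc.} 19, 2017.
\bibitem{bms} J. Bierkens, F. van der Meulen and M. Schauer. Simulation of elliptic and hypo-elliptic conditional diffusions. \emph{Adv. Appl. Probab.} 52, 2020.
\bibitem{bismut} J.-M. Bismut. \emph{Large Deviations and the Malliavin Calculus}. Birkh\"auser, 1984.
\bibitem{bqt} R. Buckdahn, M. Quincampoix and G. Tessitore. A characterization of approximately controllable linear stochastic differential equations. In \emph{Stochastic Partial Differential Equations and Applications VII}, 2006.
\bibitem{driver} B. Driver. A Cameron--Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold. \emph{J. Funct. Anal.} 110, 1992.
\bibitem{el} K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
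\bibitem{goreac} D. Goreac. A Kalman-type condition for stochastic approximate controllability. \emph{C. R. Math.} 346, 2008.
\bibitem{ghs} E. Grong, K. Habermann and S. Sommer. Score matching for sub-Riemannian bridge sampling. arXiv preprint, 2024.
\bibitem{gw} A. Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations} 253, 2012.
\bibitem{hm} M. Hairer and J. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 2006.
\bibitem{kendall} W. Kendall. Coupling all the L\'evy stochastic areas of multidimensional Brownian motion. \emph{Ann. Probab.} 35, 2007.
\bibitem{krylov} N. Krylov. Quasiderivatives and interior smoothness of harmonic functions associated with degenerate diffusion processes. \emph{Electron. J. Probab.} 9, 2004.
\bibitem{kusuoka} S. Kusuoka. Malliavin calculus revisited. \emph{J. Math. Sci. Univ. Tokyo} 10, 2003.
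\bibitem{ks} S. Kusuoka and D. Stroock. Applications of the Malliavin calculus III. \emph{J. Fac. Sci. Univ. Tokyo} 34, 1987.
\bibitem{lr} G. Lebeau and L. Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} 20, 1995.
\bibitem{lw} Q. L\"u and Y. Wang. A unified Kalman-type classification of controllability for linear stochastic systems. arXiv:2610.14975, 2026.
\bibitem{mirafzali} E. Mirafzali, U. Gupta, P. Wyrod, F. Proske, D. Venturi and R. Marinescu. Malliavin calculus for score-based diffusion models. arXiv:2503.16917, 2025.
\bibitem{nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem{source} J. Pidstrigach, E. Baker, C. Domingo-Enrich, G. Deligiannidis and N. N\"usken. Conditioning diffusions using Malliavin calculus. \emph{ICML}, 2025. arXiv:2504.03461.
\bibitem{wang} F.-Y. Wang. Derivative formulae and Poincar\'e inequality for Kohn-Laplacian type semigroups. arXiv:1208.5093, 2012.
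\bibitem{zhang} X. Zhang. Stochastic flows and Bismut formulas for stochastic Hamiltonian systems. \emph{Stochastic Process. Appl.} 120, 2010.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

Sums over $j$ run from $1$ to $m$ unless indicated, and $B^0_t=t$. We repeatedly use the standard identity $\dd\widehat W=\sum_{j=0}^m\widehat{[V_j,W]}\circ\dd B^j$. In It\^o form it reads
\begin{equation}\label{eq:ito}
\dd\widehat W=\sum_j\widehat{[V_j,W]}\,\dd B^j+\Big(\widehat{\cA W}+\sum_j\widehat{[V_j,[V_j,W]]}\Big)\dd t .
\end{equation}
For Theorem \ref{thm:dichotomy}, fix a ball $U_0$ around $x_*$ on which all $E_l$ and $F_l$ have constant rank, and hence smooth frames. ``Sufficiently small'' means $\overline U\subset U_0$. By stationarity, $\cA$ maps sections of $F$ to sections of $E$.

\subsection{Proof of Theorem \ref{thm:dichotomy}(a)}\label{app:a}

Call a smooth vector field $W$ on $U_0$ \emph{steerable} if the following holds for every compact $\mathcal K\subset U_0$. There are an exponent $q$ and adapted controls $k^{x,\eps}$, measurable in $x$ and supported in $[0,\eps]$, such that for $X_0=x\in\mathcal K$, $\eps\in(0,1]$ and all $p<\infty$,
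\begin{equation}\label{eq:steer}
\Big\|\int_0^\eps\widehat\sigma_tk^{x,\eps}_t\dd t-W(x)\Big\|_p\le C_p\,\eps,\qquad\|k^{x,\eps}\|_p\le C_p\,\eps^{-q}.
\end{equation}
It suffices to achieve support in $[0,2\delta]$, error $C_p\sqrt\delta$ and cost $C_p\delta^{-q}$, since we can take $\delta=\eps^2/2$. Steerable fields form a module over $C^\infty(U_0)$.

\begin{lemma}\label{lem:steer}
Every section of $E$ over $U_0$ is steerable.
\end{lemma}

\begin{proof}
The control $\delta^{-1}1_{[0,\delta]}e_i$ shows that $V_i$ is steerable. By \eqref{eq:flag}, it is enough to show that $\cA W$ is steerable whenever $W$ and all $W_j:=[V_j,W]$, $j\ge1$, are.

Fix $\mathcal K$ and multiply $W$ by a cutoff in $C_c^\infty(U_0)$ equal to one near $\mathcal K$. This preserves the hypothesis and does not change $\cA W$ on $\mathcal K$. Now $W$ and the $W_j$ have compact support. So \eqref{eq:steer} holds for them uniformly in $x\in\R^n$, with the zero control off their supports.

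Let $N=\lceil1/\delta\rceil$ and $t_l=l\delta/N$, and put
\[
Z=\frac1\delta\Big(\widehat W_\delta-\widehat W_0-\sum_{l=1}^N\sum_j(\widehat W_j)_{t_l}(B^j_{t_l}-B^j_{t_{l-1}})\Big).
\]
Apply the product rule on each $[t_{l-1},t_l]$. The covariation of $\widehat W_j$ and $B^j$ is $\int\widehat{[V_j,W_j]}\,\dd t$, so \eqref{eq:ito} gives
\[
\delta Z=\int_0^\delta\widehat{\cA W}_t\,\dd t-\sum_{l,j}\int_{t_{l-1}}^{t_l}(B^j_t-B^j_{t_{l-1}})\,\dd(\widehat W_j)_t .
\]
By the Burkholder--Davis--Gundy (BDG) inequality, the last sum has $L^p$ norm at most $C_p\delta/\sqrt N$. Hence $\|Z-\cA W(x)\|_p\le C_p\sqrt\delta$.

The variable $Z$ is a sum of $O(N)$ terms $\lambda J_t^{-1}W'(X_t)$. In each, $t\le\delta$, the field $W'$ is one of $W,W_1,\dots,W_m$, and $\lambda$ is $\cF_t$-measurable with $\|\lambda\|_p\le C_p/\delta$. For each term, run from time $t$ the control for $W'$ with initial point $X_t$ and $\eps=\delta^3$, multiplied by $\lambda$. Let $k$ be the sum of these controls. It is adapted and supported in $[0,2\delta]$. The Markov property and H\"older's inequality give
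\[
\Big\|\int_0^{2\delta}\widehat\sigma k\,\dd t-Z\Big\|_p\le C_pN\delta^{-1}\delta^3\le C_p\delta,
\qquad\|k\|_p\le C_p\delta^{-2-3q}.\qedhere
\]
\end{proof}

Now suppose $F(x_*)=E(x_*)$, so that $F=E$ on $U_0$. Sections of $E$ are stable under $[V_j,\cdot]$ for $j\ge1$ and under $\cA$, and therefore under $[V_0,\cdot]$. The pull-backs of a frame of $E$ thus solve a closed linear SDE, and
\begin{equation}\label{eq:invariant}
J_t^{-1}E(X_t)=E(X_0)\qquad\text{for }t\le\zeta .
\end{equation}

\textbf{One step.} Let $4\varrho$ be the radius of $U$, and let $\mathcal K$ be the closed concentric ball of radius $3\varrho$. Let $X_0=y\in\mathcal K$, $w\in E(y)$ and $\eps\le\min(1,\varrho^4)$. Lemma \ref{lem:steer}, applied to an orthonormal frame, gives a control $k$ that is linear in $w$, with error $C_p\eps|w|$ and cost $C_p\eps^{-q}|w|$. Stop it at
\[
\nu=\eps\wedge\inf\{t:|X_t-y|\ge\eps^{1/4}\},\qquad\text{and put}\qquad w^+=J_\nu\Big(w-\int_0^\nu\widehat\sigma k\,\dd t\Big).
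\]
The probability that $\nu<\eps$ is $O(\eps^a)$ for every $a$. So H\"older's inequality gives $\|w^+\|_p\le C_p\eps|w|$. By \eqref{eq:invariant}, $w^+\in E(X_\nu)$.

\textbf{Iteration.} Start from $w_0=v$ and repeat this step with $\eps_l=16^{-l}\eps_0$, where $\eps_0=\min(\tau/2,(\varrho/2)^4)$. Each step begins at the stopping time $\nu_l$ at which the previous one ended. The total duration is at most $\tau$. The total displacement is at most $\sum\eps_l^{1/4}\le\varrho$, so the path stays in $\mathcal K$.

By the strong Markov property, $\|w_l\|_p\le C_p^l\,16^{-l(l-1)/2}|v|$. The concatenated control therefore satisfies
\[
\|k\|_p\le\sum_lC_p\,\eps_l^{-q}\|w_l\|_p\le C'_p\,\tau^{-q}|v| .
\]
Finally, $v-\int_0^{\nu_l}\widehat\sigma k\,\dd t=J_{\nu_l}^{-1}w_l$ tends to zero in probability. This proves \eqref{eq:control}. \qed

\subsection{Proof of Theorem \ref{thm:dichotomy}(b) and (c)}\label{app:bc}

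In both cases $E\neq\R^n$ on $U_0$. Let $k$ be a BEL control for $(x,v,\tau)$ with $x\in U'$ and $\Lambda:=|v|+\|k\|_p<\infty$. Extend it by zero after $\tau$. The residual $\xi_t=J_t(v-\int_0^t\widehat\sigma k\,\dd s)$ then vanishes for $t\ge\tau$.

By a \emph{form} we mean a smooth matrix function $\omega$ with $n$ columns. Its Lie derivatives are defined by
\begin{equation}\label{eq:lie}
(\sL_j\omega)W=V_j(\omega W)-\omega[V_j,W],\quad 0\le j\le m,\qquad\sL_*=\sL_0+\frac12\sum_j\sL_j^2 .
\end{equation}
Writing $\omega\xi$ for $\omega(X_t)\xi_t$, It\^o's formula gives
\begin{equation}\label{eq:form}
\dd(\omega\xi)=(\sL_*\omega)\xi\,\dd t+\sum_j(\sL_j\omega)\xi\,\dd B^j-\omega\sigma k\,\dd t .
\end{equation}

\textbf{Step 1: a closed backward equation.} Let $\theta$ be a form on $U_0$ with kernel $E$. For a section $W$ of $E$ we have $(\sL_j\theta)W=-\theta[V_j,W]$. So the common kernel of $\theta,\sL_1\theta,\dots,\sL_m\theta$ is $F$.

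If $W$ is a section of $F$ and $j\ge1$, then $(\sL_j\theta)W\equiv0$ and $[V_j,W]$ is a section of $E$. Hence $(\sL_j^2\theta)W=\theta[V_j,[V_j,W]]$, and
\[
(\sL_*\theta)W=-\theta\,\cA W=0 .
\]
Since $F$ has constant rank, there are smooth square matrices $Q_0,\dots,Q_m$ on $U_0$ with $\sL_*\theta=Q_0\theta+\sum_jQ_j\sL_j\theta$. Up to time $\zeta$, define $\Gamma$ by
\[
\dd\Gamma=-\Gamma Q_0(X)\,\dd t-\sum_j\Gamma Q_j(X)\,\dd B^j,\qquad\Gamma_0=\Id .
\]
As $\theta\sigma=0$, formula \eqref{eq:form} shows that $(\Gamma\theta\xi)_{t\wedge\zeta}$ is a local martingale. On bounded intervals, $\sup|\Gamma^{\pm1}|$ has all moments, and $\|\sup|\xi|\|_{p'}\le C\Lambda$ for $1<p'<p$. So it is a true martingale, and
\begin{equation}\label{eq:bsde}
(\theta\xi)_{t\wedge\zeta}=\Gamma_{t\wedge\zeta}^{-1}\,\E\big[(\Gamma\theta\xi)_{\tau\wedge\zeta}\mid\cF_t\big],\qquad t\le\tau .
\end{equation}

If $k$ vanishes after $\zeta$, then $\xi_{\tau\wedge\zeta}=0$, and $t=0$ gives $v\in E(x)$. This is the second claim of (c).

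From now on let $\tau\le1$. We always have $\xi_{\tau\wedge\zeta}=0$ on $\{\zeta\ge\tau\}$. Moreover $\Prob(\zeta<\tau)\le Ce^{-\gamma/\tau}$ uniformly in $x\in U'$. By \eqref{eq:bsde} and H\"older's inequality,
\begin{equation}\label{eq:small}
\sup_{t\le\tau}\E|(\theta\xi)_{t\wedge\zeta}|\le C\Lambda e^{-\gamma/\tau}.
\end{equation}
At $t=0$ this reads $|\theta(x)v|\le C(|v|+\|k\|_p)e^{-\gamma/\tau}$, which gives the first claim of (c).

\textbf{Step 2: differentiating the constraint.} Call a form $\omega$ with compact support in $U'$ \emph{negligible} if
\[
\sup_{t\ge0}\E|(\omega\xi)_t|\le C\Lambda e^{-\gamma/\tau},
\]
with $C,\gamma$ independent of $x\in U'$, $v$, $\tau\le1$ and $k$. Fix $\chi\in C_c^\infty(U')$ with $\chi(x_*)=1$. By \eqref{eq:small} and the bound on $\Prob(\zeta<\tau)$, the form $\chi\theta$ is negligible.

\begin{lemma}\label{lem:negligible}
If $\omega$ is negligible and $\omega\sigma\equiv0$, then $\sL_1\omega,\dots,\sL_m\omega$ and $\sL_*\omega$ are negligible.
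\end{lemma}

\begin{proof}
Let $t,\delta\le1$. For any compactly supported form $\omega'$,
\[
\E\sup_{s\le\delta}|(\omega'\xi)_{t+s}-(\omega'\xi)_t|\le C\Lambda\sqrt\delta .
\]
Indeed, the increments of $\omega'(X)J$ are $O(\sqrt\delta)$ in every $L^a$, and $\int_t^{t+\delta}|k|\,\dd s\le\sqrt\delta\,|k|_{L^2}$.

Put $\Delta=(\omega\xi)_{t+\delta}-(\omega\xi)_t$. Then \eqref{eq:form} and the BDG inequality give, with errors measured in $L^1$,
\[
\E[\Delta\mid\cF_t]=\delta\,((\sL_*\omega)\xi)_t+O(\Lambda\delta^{3/2}),\qquad
\Delta=\sum_j((\sL_j\omega)\xi)_t\,(B^j_{t+\delta}-B^j_t)+O(\Lambda\delta).
\]
We have $\E|\Delta|\le C\Lambda e^{-\gamma/\tau}$, and the Brownian increment is independent of $\cF_t$. Therefore
\[
\E|((\sL_*\omega)\xi)_t|+\sum_j\E|((\sL_j\omega)\xi)_t|\le C\Lambda\big(\delta^{-1}e^{-\gamma/\tau}+\sqrt\delta\big).
\]
Take $\delta=e^{-\gamma/(2\tau)}$. For $t>1$ the left-hand side is zero.
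\end{proof}

\textbf{Step 3: reaching a noise direction.} Suppose $F(x_*)\neq E(x_*)$. Consider the forms obtained from $\chi\theta$ by applying finitely many of the operators $\sL_1,\dots,\sL_m,\sL_*$. We claim that one of them does not annihilate $\sigma$.

Assume the contrary. The linear span of these forms is stable under $\sL_0,\dots,\sL_m$. The vector fields on $U_0$ that they all annihilate form a $C^\infty(U_0)$-module which contains $V_1,\dots,V_m$. By \eqref{eq:lie}, this module is stable under $[V_j,\cdot]$ for $0\le j\le m$. By induction on $l$ in \eqref{eq:flag}, it contains every section $W$ of $E$, and hence every $[V_j,W]$. So $\theta[V_j,W](x_*)=0$, which means $F(x_*)=E(x_*)$. This contradiction proves the claim.

Among the forms with $\omega\sigma\not\equiv0$, choose one obtained with the fewest operators. All its predecessors annihilate $\sigma$, so it is negligible by Lemma \ref{lem:negligible}. Choose $i$ and a nonempty open set $O\subset U'$ on which $|\omega V_i|$ is bounded away from zero. Negligibility at $t=0$ with $v=V_i(x)$ gives
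\[
|\omega(x)V_i(x)|\le C\big(|V_i(x)|+\|k\|_p\big)e^{-\gamma/\tau},\qquad x\in O .
\]
This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:preview}}\label{app:preview}

\textbf{Step 1: rescaling.} Let $X_0=x$ and $\delta\le T$. Let $\ma$ solve $\dd\ma=\sum_{j=0}^m\sC_j(X)\,\ma\circ\dd B^j$ with $\ma_0=\Id$. By $(\mathrm H_r)$ and uniqueness for linear SDEs, $(\widehat V_I)_t=\sum_K(\ma_t)_{IK}V_K(x)$. Define
\[
\Delta_\delta=\operatorname{diag}(\delta^{\|I\|/2})_{I\in\cI},\qquad
\mb_t=\Delta_\delta\,\ma_{\delta t}\,\Delta_\delta^{-1},\qquad
R_{x,\delta}\,z=\sum_{I\in\cI}\delta^{\|I\|/2}z_IV_I(x).
\]
On the range of $R_{x,\delta}$, which does not depend on $\delta$, put $|w|_{x,\delta}=\min\{|z|:R_{x,\delta}z=w\}$. Then
\begin{equation}\label{eq:transport}
J_{\delta t}^{-1}R_{X_{\delta t},\delta}=R_{x,\delta}\,\mb_t^\top,\qquad
|J_{\delta t}w|_{X_{\delta t},\delta}\le|\mb_t^{-1}|\,|w|_{x,\delta},\qquad
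|w|_{x,\delta/2}\le2^{r/2}|w|_{x,\delta}.
\end{equation}

The process $\mb$ solves a linear equation driven by the Brownian motion $\delta^{-1/2}B_{\delta t}$. Its Stratonovich coefficients have entries $\delta^{(\|jI\|-\|K\|)/2}(\sC_j)_{IK}$. They equal $\bar\sC_j+O(\sqrt\delta)$, where $(\bar\sC_j)_{IK}=1_{\{K=jI\}}$. The part of the It\^o correction involving $V_j\sC_j$ is $O(\sqrt\delta)$ as well. Let $\bar\mb$ solve the equation with the constant coefficients $\bar\sC_j$. The BDG and Gronwall inequalities give, for all finite $p$ and $L$, uniformly in $x$ and $\delta\le T$,
\begin{equation}\label{eq:bmoments}
\Big\|\sup_{t\le L}|\mb_t^{\pm1}|\Big\|_p\le C_{p,L},\qquad
\Big\|\sup_{t\le1}|\mb_t-\bar\mb_t|\Big\|_p\le C_p\sqrt\delta .
\end{equation}

Identify $k\in L^2[0,\delta]$ isometrically with $(\sqrt\delta\,k_{\delta t})_{t\le1}\in L^2[0,1]$. By \eqref{eq:transport}, the operator $\Phi$ on $[0,\delta]$ factorises as
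\[
\Phi=R_{x,\delta}\Psi,\qquad\Psi k=\sum_{i=1}^m\int_0^1\mb_t^\top e_i\,k^i_t\,\dd t .
\]
Put $\sM=\Psi\Psi^*=\sum_{i=1}^m\int_0^1\mb_t^\top e_ie_i^\top\mb_t\,\dd t$. The next estimate is due to Kusuoka and Stroock \cite{ks,kusuoka}. We include a proof under our assumptions.

\begin{lemma}\label{lem:ks}
For every $p<\infty$, $\sup_{x,\,\delta\le T}\|\sM^{-1}\|_p<\infty$.
\end{lemma}

\begin{proof}
We first show that the matrix $\bar\sM$ built from $\bar\mb$ is almost surely invertible. Its kernel lies in the space of those $z$ for which $(\bar\mb_tz)_i=0$ for $i=1,\dots,m$ and all small $t$. By Blumenthal's law this space is deterministic. Fix $z$ in it, and put $y=\bar\mb z$ and $y_K=0$ for $K\notin\cI$. Then $\dd y_I=\sum_{j=0}^my_{jI}\circ\dd B^j$ in the rescaled time. Suppose $y_I$ vanishes near $0$. By uniqueness of the semimartingale decomposition, so do the $y_{jI}$ for $j\ge1$, then the $y_{jjI}$, and then $y_{0I}$. By induction, $z=y(0)=0$.

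By \eqref{eq:bmoments}, there are therefore $\lambda_0,\delta_*>0$ such that $\Prob(\sM\ge\lambda_0\Id)\ge\frac12$ for all $x$ and all $\delta\le\delta_*$.

For general $\delta$ and $N\ge T/\delta_*$, cut $[0,\delta]$ into $N$ equal pieces, with corresponding matrices $\sM^{(0)},\dots,\sM^{(N-1)}$. The flow property of $\ma$ gives
\[
\sM=\sum_{l=0}^{N-1}\mb_{l/N}^\top\,\Delta_{1/N}\,\sM^{(l)}\,\Delta_{1/N}\,\mb_{l/N}.
\]
By the Markov property, with probability at least $1-2^{-N}$ some $\sM^{(l)}\ge\lambda_0\Id$. On that event, $|\sM^{-1}|\le\lambda_0^{-1}N^r\sup_{t\le1}|\mb_t^{-1}|^2$. Together with \eqref{eq:bmoments}, this bounds all moments.
\end{proof}

\textbf{Step 2: one block.} Let $\delta\le c^2T$, and use primes for objects driven by $B'$. Let $w=R_{x,\delta}z$ with $|z|=|w|_{x,\delta}$, and put
\[
k=(\Phi')^\dagger w,\qquad w^+=J_\delta(w-\Phi k).
\]
The control $(\Psi')^*(\sM')^{-1}z$ solves $\Phi'k=w$. Hence $k$ solves it too, and by minimality $|k|_{L^2}\le|(\sM')^{-1}|^{1/2}|z|$. In particular, $w^+=J_\delta R_{x,\delta}(\Psi'-\Psi)k$.

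By \eqref{eq:split}, $B-B'$ is a Brownian motion multiplied by a constant of size at most $\sqrt2\,c$. Since $\bar\mb$ and $\bar\mb'$ solve the same constant-coefficient equation, $\|\sup_{t\le1}|\bar\mb_t-\bar\mb'_t|\|_p\le C_pc$. By \eqref{eq:bmoments} and $\sqrt\delta\le c\sqrt T$, the same bound holds for $\mb-\mb'$, and hence for the operator norm of $\Psi-\Psi'$. Now \eqref{eq:transport}, Lemma \ref{lem:ks} and H\"older's inequality yield
\begin{equation}\label{eq:contract}
\|k\|_p\le C_p|w|_{x,\delta},\qquad
\big\|\,|w^+|_{X_\delta,\delta/2}\big\|_p\le C_p\,c\,|w|_{x,\delta},
\end{equation}
with $C_p$ independent of $c$, $x$ and $\delta$. We fix $c$ with $C_pc\le\frac12$.

Let $\psi\in C_b^\infty$. On the Wiener space of $(B',B'')$, the Malliavin derivative of $\psi(X_\delta)$ with respect to $B''$ is $c\,\nabla\psi(X_\delta)^\top J_\delta\widehat\sigma_t$. Since $k$ depends only on $B'$, its Skorokhod integral against $B''$ is the Wiener integral $\int k\cdot\dd B''$. Integration by parts gives
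\begin{equation}\label{eq:block}
w\cdot\nabla P_\delta\psi(x)=\E[\nabla\psi(X_\delta)\cdot J_\delta w]
=\E[\nabla\psi(X_\delta)\cdot w^+]+\frac1c\,\E\Big[\psi(X_\delta)\int_0^\delta k\cdot\dd B''\Big].
\end{equation}

\textbf{Step 3: summation.} Condition on $X_s=x$, and write $\delta_l=t_{l+1}-t_l$ and $l_0=l(s)$. Then $\delta_{l+1}=\delta_l/2$ and $T-s\le4c^{-2}\delta_{l_0}$. Since $|V_i(x)|_{x,\delta}\le\delta^{-1/2}$, formulas \eqref{eq:transport} and \eqref{eq:bmoments} with $L=4c^{-2}$ bound $w_{l_0}$. The Markov property and \eqref{eq:contract} then give
\[
\big\|\,|w_l|_{X_{t_l},\delta_l}\big\|_p+\|k^l\|_p\le C\,2^{-(l-l_0)}(T-s)^{-1/2},\qquad l\ge l_0 .
\]
Given $k^l$, the $l$-th integral in \eqref{eq:preview} is centred Gaussian with variance $|k^l|_{L^2}^2$. This proves geometric convergence and \eqref{eq:variance}.

Finally, apply \eqref{eq:block} on each block with $\psi=P_{T-t_{l+1}}\varphi$, and telescope. For $N>l_0$,
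\[
V_iP_{T-s}\varphi(x)=\E\big[\nabla P_{T-t_N}\varphi(X_{t_N})\cdot w_N\big]
+\frac1c\sum_{l=l_0}^{N-1}\E\Big[\varphi(X_T)\int_{t_l}^{t_{l+1}}k^l\cdot\dd B''\Big].
\]
The gradients $\nabla P_t\varphi$ are bounded for $t\le T$. The fields $V_I$ grow at most polynomially, so $w_N\to0$ in $L^1$. Letting $N\to\infty$ gives \eqref{eq:score}. \qed

\subsection{Proof of Theorem \ref{thm:rotation}}\label{app:rotation}

Condition on $X_s=x$, and write $\vartheta=T-t$.

\textbf{Step 1: decay.} Let $H=\E|h_t|^2$ and $Z=\E|z_t|^2$, using the Frobenius norm. The matrices $\sC_j$ and $\sC_*$ are bounded, and $|z-z^\top|\le2|z|$. So It\^o's formula gives, with $C$ independent of $\kappa$,
\[
H'\le-\frac{2\kappa^2}{\vartheta}H+\frac{8\kappa^2}{\vartheta^2}Z+C(H+Z),\qquad
Z'\le-\frac{2\kappa}{\vartheta}Z+C(H+Z).
\]
For $\ell=H+8\kappa Z/\vartheta$ and large $\kappa$, it follows that
\[
\vartheta\ell'\le\big(-2\kappa^2+8C\kappa+CT\big)H+\big(-8\kappa^2+8\kappa+8CT\kappa+CT^2\big)\frac Z\vartheta\le-2\ell .
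\]
As $\ell(s)=1$, we get $\ell(t)\le\vartheta^2/(T-s)^2$. Hence $a_t\to0$ in $L^2$ as $t\to T$, and
\[
\E|\cS^i_s|^2=\kappa^4\int_s^T\vartheta^{-2}H\,\dd t\le\frac{\kappa^4}{T-s}.
\]

\textbf{Step 2: a martingale.} Let $f=P_{T-t}\varphi$ and $\mathbf f=(V_If)_{I\in\cI}$, and let $L=V_0+\frac12\sum_jV_j^2$ be the generator. Write $\mathbf V=(V_I)_{I\in\cI}$. From $[V_j,\mathbf V]=\sC_j\mathbf V$ we obtain $[V_j^2,\mathbf V]=2\sC_jV_j\mathbf V+((V_j\sC_j)-\sC_j^2)\mathbf V$. Since $(\partial_t+L)f=0$, this gives
\[
(\partial_t+L)\mathbf f=\sC_*\mathbf f+\sum_j\sC_jV_j\mathbf f .
\]
Consider
\[
N_t=a_t\cdot\mathbf f(t,X_t)+f(t,X_t)\,\kappa^2\int_s^t\frac{h}{\vartheta}\cdot\dd B .
\]
In the drift of $N$, the first two terms of \eqref{eq:feedback} cancel $a\cdot(\partial_t+L)\mathbf f$. The remaining drift is $\vartheta^{-1}$ times
\[
-\kappa^2\sum_{i'}h_{i'}V_{i'}f+\kappa\sum_{i',j}(z_{ji'}-z_{i'j})V_jV_{i'}f-\kappa\sum_{i',j}z_{ji'}[V_j,V_{i'}]f+\kappa^2\sum_{i'}h_{i'}V_{i'}f=0 .
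\]
All factors have finite moments on $[s,t]$ for $t<T$, so $N$ is a martingale there. It starts at $V_iP_{T-s}\varphi(x)$. By Step 1, it converges in $L^1$ to $\varphi(X_T)\cS^i_s$. This is \eqref{eq:score}. \qed

\section{Related Work}\label{app:related}

The regression framework is that of \cite{source}, which assumes ellipticity. Degenerate bridges have been simulated with guided proposals \cite{bms} and with score matching based on short-time expansions \cite{ghs}. Ayd{\i}n and Ba\c{s}ar \cite{ab} condition degenerate diffusions under much weaker smoothness assumptions than ours. They regress on Brownian increments over a window of length $\eps$. Their loss is exact in the limit $\eps\to0$, in which the variance of the target diverges. Exact weights under H\"ormander's condition are classical \cite{bismut,at,wang}, and so is the order in \eqref{eq:variance} \cite{ks,kusuoka}. Those weights are Skorokhod integrals, whose evaluation in general requires differentiating the inverse Malliavin matrix; see \cite{mirafzali} for their use in score estimation. Theorem \ref{thm:preview} attains the same order without that step.

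The closest precursor of Theorem \ref{thm:dichotomy} is \cite{at}. It poses the control problem, gives examples on both sides, and proves a sufficient condition when unbounded stopping times are allowed. For linear systems with constant coefficients, invariant-subspace criteria for approximate controllability appear in \cite{bqt,goreac}. L\"u and Wang \cite{lw} recently extended them to exact null controllability with polynomial cost. The martingale in Appendix \ref{app:bc} is a state-dependent counterpart of their obstruction. Their results do not cover \eqref{eq:control}, whose coefficients are driven by the noise itself. That dependence produces the second-order term in $\cA$ and the restriction to $F_l$ in \eqref{eq:flag}.

Several of our tools are borrowed. Correcting residuals on shrinking intervals follows Lebeau and Robbiano \cite{lr} and is also used in \cite{lw}. Blockwise Malliavin controls with a residual are central to \cite{hm}, and the splitting \eqref{eq:split} is the one in Mehler's formula. Adapted rotations go back to \cite{bismut,driver} and are among Krylov's quasiderivatives \cite{krylov}. They have been used to couple L\'evy areas \cite{kendall}, and related terms occur in sub-Riemannian derivative representations \cite{baudoin}. The time-dependent weighting of $h$ and $z$ in Appendix \ref{app:rotation} parallels \cite{bg}. We are not aware of an earlier adapted weight like that of Theorem \ref{thm:rotation}, even on the Heisenberg group.

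\end{document}
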